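# Linear Causal Bandits without Identifiability: The Price of an Unknown Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing regret guarantee for linear causal bandits with an unknown graph and soft interventions relies on recovering the graph. It needs every intervention to have a detectable effect on all descendants, and it deteriorates with a condition number of the data. This paper removes both requirements. Consider graphs with $N$ nodes, in-degree at most $d$, and a fixed bound $L\ge2$ on the causal depth. With only bounded weights and independent bounded noise, we show that the minimax regret over $T$ rounds is $\tilde{\mathcal O}\big(\min\{d^{L-1}\sqrt N+d^{L-2}N,\ d^{2L-3/2}\}\sqrt T\big)$, plus a term logarithmic in $N$ and $T$. For large $d$ and $T$ and for $N\ge48Ld$, we also prove the lower bound $\Omega\big(d^{L-1}\sqrt{\min\{N,d^{2L-2}\}\,T}\big)$. Up to logarithmic factors, the bounds match for $N\le d^2$ and are within $\sqrt d$ for $N\ge d^{2L-2}$. Hence, on large graphs, not knowing the graph doubles the exponent of $d$, from about $L$ to about $2L$.

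## 1 Motivation & Overview

A causal bandit (CB) is a sequential decision problem whose arms are interventions on a causal graph and whose reward is one of the graph's variables [1]. We study linear structural equation models (SEMs) with soft interventions, as formulated in [2]. Each node has two weight vectors and the learner selects one at every node, so there are $2^N$ arms.

For a *known* graph, the studies in [2, 3, 4] successively lowered the regret to $\tilde{\mathcal O}(d^{L-1/2}\sqrt T)$.

For an *unknown* graph, the best guarantee we know of is that of Yan and Tajer [4], which is the closest work to ours. Their GA-LCB algorithm estimates the parent sets and then designs interventions on the estimated graph. Its regret is $\tilde{\mathcal O}((\kappa d)^{L-1/2}\sqrt T+d+RN)$. The result assumes *intervention regularity*: intervening on a non-root node moves the mean of each descendant by more than a known $\eta$, and $R$ is proportional to $\eta^{-2}$. The quantity $\kappa$ is inversely proportional to the smallest eigenvalue of the observational second-moment matrix. Thus one weak intervention or one nearly deterministic node, anywhere in the graph, makes the guarantee vacuous.

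Other work on unknown graphs addresses different questions. The study in [5] learns sub-graphs under soft interventions and Gaussian noise, and leaves the sample complexity open. Backdoor adjustment on Gaussian graphs is studied in [6]. For hard interventions on discrete variables, [7] proves lower bounds in the absence of identifiability, and [8] shows that parent identification can conflict with regret minimization. These results do not say what regret is achievable under soft interventions when the graph cannot be recovered.

**Table 1.** Regret bounds for fixed $L$ and large $d$ and $T$.

| Source | Graph | Conditions | Upper bound | Lower bound |
|---|---|---|---|---|
| [4] | known | eigenvalue bound | $\tilde{\mathcal O}(d^{L-1/2}\sqrt T)$ | $\Omega(d^{L-3/2}\sqrt T)$ |
| [4] | unknown | regularity, eigenvalue bound | $\tilde{\mathcal O}((\kappa d)^{L-1/2}\sqrt T+d+RN)$ | $\Omega(d^{L-3/2}\sqrt T)$ |
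| This paper | unknown, $48Ld\le N\le d^2$ | neither | $\tilde{\mathcal O}(d^{L-1}\sqrt{NT})$ | $\Omega(d^{L-1}\sqrt{NT})$ |
| This paper | unknown, $N\ge d^{2L-2}$ | neither | $\tilde{\mathcal O}(d^{2L-3/2}\sqrt T)$ | $\Omega(d^{2L-2}\sqrt T)$ |

**Contributions.**

- **Assumptions.** We obtain $\sqrt T$ regret with no intervention regularity, eigenvalue bound, minimum edge weight, or knowledge of the noise means.
- **Regret bounds.** One upper bound depends on $N$ only through $\log N$. The other has a smaller leading order than the bound of [4] on every instance, once the definition of $\kappa$ is substituted (Section 4).
- **Tightness.** We raise the lower bound from $d^{L-3/2}\sqrt T$ to $d^{2L-2}\sqrt T$. This determines the exponent of $d$ for large graphs to within $1/2$. It also shows that the known-graph rate is unattainable without further assumptions.

The upper bounds build on the information-theoretic analysis of posterior sampling [9] and on its use for minimax regret through duality [10, 11]. Other borrowed tools are credited where they appear.

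**Notations.** We write $[N]=\{1,\dots,N\}$. The relation $\lesssim$ hides only absolute constants. The notations $\tilde{\mathcal O}$, $\tilde\Theta$ and $\Omega$ treat $L$ as fixed, and the tilde hides powers of $\log(NT)$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Functions on $\{\pm1\}^N$ are identified with their multilinear expansions. Throughout,
$$B=2d^L,\qquad P_\ell=2^\ell d^{\ell-1},\qquad \Lambda=L\log(NT).$$

## 2 Causal Bandit Problem Setup

**Causal graph.** The graph is a directed acyclic graph on $[N]$. Node $j$ has parents $\mathrm{Pa}(j)$ and ancestors $\mathrm{An}(j)$. Its causal depth $L_j$ is the largest number of edges on a directed path ending at $j$.

**Data model and soft interventions.** An action is a vector $a\in\{\pm1\}^N$, where $a_j=-1$ means that node $j$ is intervened on. Under action $a$,
$$X_j=\sum_{k\in\mathrm{Pa}(j)}\theta^{a_j}_{kj}X_k+\epsilon_j,\qquad j\in[N]. \tag{1}$$
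A *model* $M$ consists of the graph, the weights $\theta^{\pm}$ and the noise distributions. We write $\nu_j=\mathbb E\epsilon_j$ and $\mu_j(a)=\mathbb E_aX_j$.

**Problem statement.** In round $t$, the learner chooses $a(t)$ and observes the whole vector $X(t)$, generated with fresh noise. The reward is $X_N(t)$. For each model, fix a maximizer $a^*=a^*(M)$ of $\mu_N$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\big(\mu_N(a^*)-\mu_N(a(t))\big).$$

**Assumption 1 (Unknown graph).** All in-degrees are at most $d$ and all causal depths are at most $L$, where $2\le d\le N$ and $L\ge2$. The learner knows only $N$, $d$, $L$ and $T$.

**Assumption 2 (Weights).** All weights lie in $[-1,1]$.

**Assumption 3 (Noise model).** The noise terms are independent and take values in $[-1,1]$.

The normalization is that of [4]. A noise term may be constant, and an intervention may leave a node's weights unchanged. We denote by $\mathcal R^*(T)$ the infimum over policies of the supremum of $\mathbb E[\mathcal R(T)]$ over all models satisfying Assumptions 1–3.

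## 3 Identification-Free Linear Causal Bandit (IF-LCB) Algorithm

**Algorithm overview.** Without regularity, the data may not reveal whether a node is a parent or a descendant of another. Regressing a node on its candidate parents can therefore be biased. We use a weaker property of the true equation: its residual has mean zero and small variance under every action.

Step 1 keeps only models whose first two moments nearly agree. Afterward, a residual that is small under one surviving model is small under all of them. Step 2 plays a minimax policy for the surviving models. Neither step outputs a graph.

### 3.1 Step 1: Moment Screening

Set
$$\tau=\frac1{32B^2P_L^2},\qquad T_0=\Big\lceil 8B^4\tau^{-2}\log\big(4N^2(N+1)^{2L}T\big)\Big\rceil .$$
Play independent uniform actions for $\min\{T,T_0\}$ rounds. For all $j,k\in[N]$ and all $\alpha\subseteq[N]$ with $|\alpha|\le2L$, average the statistics
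$$X_j\prod_{i\in\alpha}a_i\qquad\text{and}\qquad X_jX_k\prod_{i\in\alpha}a_i ,$$
and round each average to the nearest multiple of $\tau$. Let $\mathcal C$ be the set of models under which every statistic has expectation within $\tau$ of its rounded average. If $\mathcal C$ is empty, play arbitrarily from then on.

### 3.2 Step 2: Minimax Design of Interventions

We discretize both the observations and the parameters. The learner retains only
$$Y_j=\lfloor dX_j+U_j\rfloor/d ,$$
where the $U_j$ are independent and uniform on $[0,1]$. Given $X$, the $Y_j$ are independent, with means $X_j$ and variances at most $1/(4d^2)$.

Let $\zeta=(BNT)^{-8}$. The *grid version* $M^\circ$ of $M$ has the same graph, with every weight rounded toward zero to a multiple of $\zeta$. Its noise terms are $(1-\zeta)\epsilon_j+o_j$, where the constant $o_j\in[-\zeta,\zeta]$ makes the mean a multiple of $\zeta$. Let $\mathcal C^\circ=\{M^\circ:M\in\mathcal C\}$.

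There are finitely many deterministic $T$-round policies that use only the rounded observations. In the remaining rounds, Step 2 follows a mixture of these policies that minimizes the worst-case expected regret on $\mathcal C^\circ$.

By duality, this mixture can be analyzed by exhibiting a good policy for each prior. Let $\mathcal K(M)$ be the set of non-root nodes in $\mathrm{An}(N)\cup\{N\}$. Given a prior and a set $S\subseteq[N]$, draw $M'$ from the current posterior, play $a^*_j(M')$ at each $j\in S$, and toss independent fair coins at the other nodes. We use two choices of $S$.

- **Rule I:** $S=[N]$. This is ordinary posterior sampling.
- **Rule II:** $S$ consists of the nodes that belong to $\mathcal K(M)$ with current posterior probability at least $1-1/d$.

### 3.3 Computational Cost

The game in Step 2 is very large, and we make no claim of computational efficiency. Our results concern statistical limits.

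## 4 Regret Analysis

We first state the guarantee for Step 1. All proofs are in the appendices.

**Theorem 1 (Moment Screening).** Suppose $T\ge T_0$. With probability at least $1-1/T$, the true model belongs to $\mathcal C$. Moreover, for every action $a$ and all $j,k$, any two models in $\mathcal C$ agree on $\mathbb E_aX_j$ and $\mathbb E_aX_jX_k$ to within $1/(8B^2)$.

The next theorem is the main result.

**Theorem 2 (Achievable Regret).** Under Assumptions 1–3, IF-LCB satisfies
$$\mathbb E[\mathcal R(T)]\lesssim\min\Big\{\big(d^{L-1}\sqrt N+d^{L-2}N\big)\sqrt{L\log(NT)},\ \ 4^Ld^{2L-\frac32}\log(NT)\Big\}\sqrt T+(2d)^{13L}\log(NT).$$

The following lower bound shows that neither the factor $\sqrt N$ nor the doubled exponent can be avoided.

**Theorem 3 (Regret Lower Bound).** Suppose $d\ge\max\{128,\,2L\log_2d\}$, $N\ge48Ld$ and $T\ge d^{8L}$. Then, even if the noise means are known,
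$$\mathcal R^*(T)\ge\frac{d^{L-1}}{2560}\sqrt{T\,\min\Big\{\frac NL,\Big(\frac d8\Big)^{2L-2}\Big\}} .$$

Combining Theorems 2 and 3 gives the following.

**Corollary 1 (Minimax Rates).** Fix $L\ge2$, let $d$ be as in Theorem 3, and let $T\ge(2d)^{26L}$.

1. If $48Ld\le N\le d^2$, then $\mathcal R^*(T)=\tilde\Theta(d^{L-1}\sqrt{NT})$.
2. If $N\ge d^{2L-2}$, then $\Omega(d^{2L-2}\sqrt T)\le\mathcal R^*(T)\le\tilde{\mathcal O}(d^{2L-3/2}\sqrt T)$.

We make several observations.

- **Comparison with GA-LCB.** In [4], $m$ bounds $\|X\|_2$, and $\kappa_{\min},\kappa_{\max}$ are the extreme eigenvalues of the observational second-moment matrix. For a constant $c>1$ and confidence parameter $\delta$,
$$\kappa=\frac9{\kappa_{\min}}\min\Big\{m^2,\ \kappa_{\max}+m^2\sqrt{\tfrac{16\log(2dN/\delta)}{3cd\log N}}\Big\}.$$
Taking a trace gives $N\kappa_{\min}\le m^2$, so $\kappa\ge9\max\{1,N/\sqrt{cd}\}$. Hence $(\kappa d)^{L-1/2}\ge9Nd^{L-1}/\sqrt c$ on every instance. Up to constants and logarithms, the leading term in Theorem 2 is smaller by a factor of at least $\min\{\sqrt N,d\}$. It also remains finite when $\eta=0$ or $\kappa_{\min}=0$. The additive terms of the two results are incomparable. Our learner is given $L$ in place of $\eta$ and $m$, and our guarantee is in expectation.
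- **Dependence on $N$.** The minimax regret initially grows as $\sqrt N$. Beyond $N=d^{2L-2}$, it changes by at most a factor of order $\sqrt d\log(NT)$.
- **Cost of an unknown graph.** With a known graph, the rate $d^{L-1/2}\sqrt T$ of [4] holds on our whole model class (Remark 1 in Appendix C). Theorem 3 therefore separates the known-graph and unknown-graph problems by a factor of order $d^{L-3/2}$, up to logarithms.

## 5 Conclusions

Linear causal bandits with soft interventions admit $\sqrt T$ regret with logarithmic dependence on the graph size, even when the graph cannot be identified. For large graphs, the price is that $d^{L}$ becomes about $d^{2L}$.

Several questions remain open. The large-graph bounds differ by $\sqrt d$ and by a factor exponential in $L$ alone, and the gap can be wider for $d^2<N<d^{2L-2}$. The hard instances contain noiseless nodes, so a lower bound on the noise variances may permit better rates. Finally, we have not optimized the additive term or addressed computation.

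## Appendix A: Additional Notations and Node-level Decomposition

**Lemma 1.** Suppose $L_j\le\ell$, where $1\le\ell\le L$. Then $|X_j|\le B$ and $\mathrm{Var}_a(X_j)\le2d^{2\ell-1}-1$. Moreover, there is a set of at most $P_\ell$ monomials of degree at most $\ell$, including $1$, whose span contains $a\mapsto X_j$ for every noise value. These monomials involve only non-root nodes of $\mathrm{An}(j)\cup\{j\}$.

*Proof.* By (1), $|X_j|\le\sum_{i=0}^Ld^i\le B$. The other claims follow by induction on $\ell$. For $\ell=1$, the parents are independent roots, so the variance is at most $d+1\le2d-1$. The monomials are $1$ and, for a non-root node, $a_j$.

For $\ell\ge2$, the variance is at most $d^2(2d^{2\ell-3}-1)+1\le2d^{2\ell-1}-1$. Each weight $\theta_{kj}^{a_j}$ is affine in $a_j$, so it suffices to multiply the parents' monomials by $1$ and by $a_j$. This gives at most $2dP_{\ell-1}=P_\ell$ monomials. ∎

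If $f$ on a Boolean cube has at most $P$ monomials and degree at most $\ell$, then under the uniform measure
$$\|f\|_\infty\le\sqrt P\,\|f\|_2\le\sqrt P\exp(\ell)\,\|f\|_1. \tag{2}$$
The first inequality follows from Cauchy–Schwarz and Parseval. The second is [12, Theorem 9.22].

**Mechanisms.** Add a dummy root $0$ with $X_0=Y_0=0$ and $a_0=1$. Pad every parent list, including that of node $0$, to a list $k_1,\dots,k_d$ by repeating node $0$ with zero weights. All vectors $z$ below have $z_0=0$.

For a node $j$ with $L_j\le\ell$, its *level-$\ell$ mechanism* $v$ consists of the index $j$ and the data defining the two affine functions
$$v^\beta(z)=z_j-c^\beta-\sum_s\theta_s^\beta z_{k_s},\qquad\beta\in\{\pm1\}.$$
For $\ell\ge2$, we take $c^\pm=\nu_j$ and the $d$ padded parents with their weights. For $\ell=1$, the sum is empty and $c^\beta$ is the mean of $X_j$ when $a_j=\beta$. This mean depends on no other coordinate of $a$.

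Write $v(a,z)=v^{a_j}(z)$. In both cases $v(a,\mu(a))=0$, so
$$z_j-\mu_j(a)=v(a,z)+\sum_s\theta_s^{a_j}\big(z_{k_s}-\mu_{k_s}(a)\big). \tag{3}$$

**Backward walks.** Draw *slots* $s_L,\dots,s_2$ uniformly from $[d]$, independently of each other and of everything else. The walk from node $i$ starts at $J_L^i=i$, and $J^i_{\ell-1}$ is the parent of $J^i_\ell$ in slot $s_\ell$. The node $J^i_\ell$ has depth at most $\ell$. Let $V_\ell^i$ be its level-$\ell$ mechanism. Let $W^i_\ell(a)\in[-1,1]$ be the product of the weights, under $a$, traversed before reaching it.

Iterating (3) gives a sampled form of the path expansion in [2, 4]:
$$z_i-\mu_i(a)=\sum_{\ell=1}^Ld^{L-\ell}\,\mathbb E\big[W_\ell^i(a)\,V^i_\ell(a,z)\mid M\big]. \tag{4}$$
We omit the superscript when $i=N$.

## Appendix B: Proof of Theorem 1 (Moment Screening)

There are at most $2N^2(N+1)^{2L}$ statistics, each bounded by $B^2$ in absolute value. By Hoeffding's inequality, each average misses its expectation by more than $\tau/2$ with probability at most $2\exp(-T_0\tau^2/(8B^4))$. Rounding adds at most $\tau/2$. A union bound proves the first claim.

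The expectations of the statistics are the coefficients of the polynomials $a\mapsto\mathbb E_aX_j$ and $a\mapsto\mathbb E_aX_jX_k$. By Lemma 1, each such polynomial has degree at most $2L$ and at most $P_L^2$ monomials. For two models in $\mathcal C$, the difference therefore has at most $2P_L^2$ nonzero coefficients, each of size at most $2\tau$. Its supremum norm is at most $4P_L^2\tau=1/(8B^2)$. ∎

## Appendix C: Proof of Theorem 2 (Intervention Design)

We reduce the problem to Bayesian regret, bound two estimation errors, and then analyze Rules I and II.

### C.1 Reduction to Bayesian regret

Step 1 and its failure event contribute at most
$$2B(T_0+1)\lesssim B^9P_L^4\Lambda\lesssim(2d)^{13L}\log(NT)$$
to the expected regret. It remains to analyze Step 2 for a fixed $\mathcal C$ containing the true model.

Couple $M$ and $M^\circ$ through their noise terms. Under a common action, the discrepancy at a node is at most $2dB\zeta$ plus $d$ times the largest discrepancy among its parents. Hence $|X_j-X_j^\circ|\le2dB^2\zeta\le B^3\zeta$.

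Now use the same $U_j$ and the same policy randomness in both runs. The rounded histories then coincide except with probability $NTdB^3\zeta$. The expected regrets differ by at most $2NT^2dB^4\zeta+2TB^3\zeta\le1$. So it suffices to bound the worst-case regret on $\mathcal C^\circ$.

Associate with each model in $\mathcal C^\circ$ its vector of expected regrets under the finitely many deterministic policies. Apply the minimax theorem to the simplex of mixtures and the closed convex hull of these bounded vectors. The worst-case regret of Step 2 is then at most the supremum, over finitely supported priors on $\mathcal C^\circ$, of the optimal Bayesian regret. **Fix such a prior, and let $M$ be drawn from it.**

Passing to the grid changes first and second moments by at most $2B^4\zeta$. By Theorem 1, models in $\mathcal C^\circ$ therefore agree on these moments to within $1/(4B^2)$.

Let $g$ be an affine function of at most $d+1$ coordinates, with coefficients in $[-1,1]$ and constant term in $[-B,B]$. The absolute values of all its coefficients sum to at most $2B$. Rounding adds at most $(d+1)/(4d^2)\le1$ to its second moment. Hence
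$$\mathbb E_a^{M_1}g(Y)^2\le\mathbb E_a^{M_0}g(X)^2+2\qquad\text{for all }M_0,M_1\in\mathcal C^\circ\text{ and all }a. \tag{5}$$

### C.2 Bounding the estimation errors

Let $\mathbb P_t$ and $\mathbb E_t$ condition on the rounded history before round $t$. Let $x(a)=\mathbb E_t\,\mu(a)$ be the posterior mean vector. Let $A$ be the action in round $t$, and let $\bar M$ be a fresh posterior sample with mean vector $\bar\mu$. Given the history, $M$, the slots, $A$ and $\bar M$ are independent. Suppressing the index $t$, define
$$r_\ell^2=\mathbb E_t\,V_\ell(A,x(A))^2,\qquad u_\ell^2=\mathbb E_t\big(\bar\mu_{J_\ell}(A)-x_{J_\ell}(A)\big)^2,\qquad u_0=0 .$$
The first quantity measures how far the posterior mean is from satisfying the true equations. The second is the posterior variance at a node that has depth at most $\ell$ in the true model but may be deeper in other models.

**Lemma 2.** For either rule and every $\ell\in[L]$,
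$$\mathbb E\sum_{t=1}^Tr_\ell\lesssim\sqrt{d\Lambda T},\qquad\mathbb E\sum_{t=1}^Tu_\ell\lesssim d^{(L+\ell-1)/2}\Lambda\sqrt T .$$

*Proof.* **Step 1: information and mean shifts.** Let $\Xi$ be a function of $M$ and the slots that takes at most $\exp(h)$ values. Let $I_t(\Xi;a)$ be the mutual information under $\mathbb P_t$ between $\Xi$ and the observation $Y$ produced by action $a$. Let $I_t(\Xi)$ be its average over the law of $A$. By the chain rule,
$$\mathbb E_t\sum_{t'\ge t}I_{t'}(\Xi)\le h. \tag{6}$$

We use a standard Hellinger bound; see [13] for similar uses. For mass functions $p$ and $p'$, Cauchy–Schwarz gives
$$(\mathbb E_pg-\mathbb E_{p'}g)^2\le2(\mathbb E_pg^2+\mathbb E_{p'}g^2)\sum\big(\sqrt p-\sqrt{p'}\big)^2,$$
and the last sum is at most $\mathrm{KL}(p\|p')$.

Suppose that, for each value $\xi$ of $\Xi$, the function $g_\xi(Y)$ has second moment at most $s^2$ under action $a$ in every model of $\mathcal C^\circ$. Then
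$$\sum_\xi\mathbb P_t(\Xi=\xi)\big(\mathbb E_{t,a}[g_\xi(Y)\mid\Xi=\xi]-\mathbb E_{t,a}[g_\xi(Y)]\big)^2\le4s^2I_t(\Xi;a). \tag{7}$$

**Step 2: residuals.** Put $\sigma_1=\sqrt d$ and $\sigma_\ell=1$ for $\ell\ge2$. A level-$\ell$ residual $v(a,X)$ has second moment at most $d+1$ (if $\ell=1$) or $1$ (if $\ell\ge2$) in its own model. By (5), $v(a,Y)$ has second moment at most $3\sigma_\ell^2$ in every model of $\mathcal C^\circ$.

Suppose $\Xi$ determines a level-$\ell$ mechanism $V$ of $M$, and let $g_\xi$ be the corresponding residual $v(a,\cdot)$. Its conditional mean in (7) is zero, and its unconditional mean is $v(a,x(a))$. Thus
$$\mathbb E_t\,V(a,x(a))^2\le12\sigma_\ell^2I_t(\Xi;a). \tag{8}$$

In a grid model, the constants of a level-1 mechanism are multiples of $\zeta^2$. The logarithm of the number of possible mechanisms is therefore $\lesssim\Lambda$ at level 1 and $\lesssim d\Lambda$ at higher levels. Taking $\Xi=V_\ell$ in (6) and (8) gives $\mathbb E\sum_tr_\ell^2\lesssim d\Lambda$. The first claim follows by Cauchy–Schwarz.

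**Step 3: posterior variances.** Let $\Xi^j_k$ record the walk from $j$ down to level $k$, both weights of each traversed edge, and $V_k^j$. It takes at most $\exp(h_k)$ values, where $h_1\lesssim L\Lambda$ and $h_k\lesssim Ld\Lambda$ for $k\ge2$.

Suppose $\mathbb P_t(J_\ell=j)>0$. Then $j$ has depth at most $\ell$ in some $M_0\in\mathcal C^\circ$. By Lemma 1 and (5), the function $Y_j-\mu_j^{M_0}(a)$ has second moment at most $3d^{2\ell-1}$ in every model of $\mathcal C^\circ$. So (7) gives
$$\mathbb E_t\big(x_j(a)-\mathbb E_t[\mu_j(a)\mid\Xi_k^j]\big)^2\le12d^{2\ell-1}I_t(\Xi_k^j;a). \tag{9}$$

Expand one factor of $(x_j(a)-\mu_j(a))^2$ by (4), and condition the other factor on $\Xi_k^j$. Cauchy–Schwarz with (8) and (9) yields
$$\begin{aligned}\mathbb E_t\big(x_j(a)-\mu_j(a)\big)^2&=\sum_{k=1}^Ld^{L-k}\,\mathbb E_t\Big[W_k^j(a)V_k^j(a,x(a))\big(x_j(a)-\mathbb E_t[\mu_j(a)\mid\Xi_k^j]\big)\Big]\\&\le12d^{\ell-1/2}\sum_{k=1}^Ld^{L-k}\sigma_kI_t(\Xi_k^j;a).\end{aligned}$$

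The quantity $I_t(\Xi^j_k)$ is a function of the history. Hence $\mathbb E[\mathbb P_t(J_\ell=j)I_t(\Xi_k^j)]=\mathbb E[\mathbf 1\{J_\ell=j\}I_t(\Xi_k^j)]$. The dummy node contributes nothing, so
$$\mathbb E\sum_tu_\ell^2\le12d^{\ell-1/2}\sum_{k=1}^Ld^{L-k}\sigma_k\;\mathbb E\max_{j\in[N]}\sum_tI_t(\Xi_k^j).$$

We bound the maximum by Khas'minskii's moment argument. For $n\ge1$,
$$\Big(\sum_tI_t\Big)^n\le n!\sum_{t_1\le\dots\le t_n}I_{t_1}\cdots I_{t_n}.$$
Applying (6) successively, starting with the last index, bounds the expectation by $n!\,h_k^n$. With $n=\lceil\log N\rceil$, the expected maximum is at most $(N\,n!)^{1/n}h_k\lesssim h_k\log N$.

Finally, $\sum_kd^{L-k}\sigma_kh_k\lesssim d^{L-1/2}L\Lambda$. Therefore $\mathbb E\sum_tu_\ell^2\lesssim d^{L+\ell-1}\Lambda^2$, and Cauchy–Schwarz completes the proof. ∎

### C.3 A decoupling inequality

Lemma 2 controls errors at an action independent of $M$. The regret involves errors at $a^*(M)$. We connect the two by extending the trace–rank argument of [9].

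From here on, $\xi=(M,\text{slots})$ has posterior mass function $\rho$, and $\xi'$ is an independent copy. To a function $F(\xi,\xi')$ associate the matrix $\mathbf F$ with entries $\sqrt{\rho(\xi)\rho(\xi')}F(\xi,\xi')$. Then $\|\mathbf F\|_F^2=\mathbb E_tF(\xi,\xi')^2$. Given a partition of the values of $\xi$ into classes, let $\mathcal P$ set all entries outside the diagonal blocks to zero.

**Lemma 3.** If $\mathcal P\mathbf F$ has rank at most $n$, then for every matrix $\mathbf G$,
$$\mathbb E_t|F(\xi,\xi)|\le\|\mathcal P\mathbf F\|_*\le\sqrt n\,\|\mathcal P\mathbf G\|_F+\|\mathbf F-\mathbf G\|_* .$$

*Proof.* For the first inequality, pair $\mathcal P\mathbf F$ with the diagonal matrix of the signs of its diagonal entries. This matrix has operator norm at most 1.

For the second, let $\Psi$ be the polar factor of $\mathcal P\mathbf F$. It is block diagonal, has operator norm at most 1, and satisfies $\|\Psi\|_F\le\sqrt n$. The claim follows from
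$$\|\mathcal P\mathbf F\|_*=\langle\Psi,\mathbf F\rangle=\langle\Psi,\mathcal P\mathbf G\rangle+\langle\Psi,\mathbf F-\mathbf G\rangle.\qquad∎$$

### C.4 Bounding the regret of Rule I

Under Rule I, $A$ and $a^*$ have the same posterior law. By (4), the conditional regret in round $t$ is
$$\mathbb E_t[\mu_N(a^*)-x_N(a^*)]\le\sum_{\ell=1}^Ld^{L-\ell}\,\mathbb E_t|V_\ell(a^*,x(a^*))| .$$

Fix $\ell$. Let $F(\xi,\xi')=V_\ell(a',x(a'))$, where $V_\ell$ comes from $\xi$ and $a'$ is the optimal action of $\xi'$. Partition the values of $\xi$ by $(J_\ell,a^*_{J_\ell})$. Rows with $J_\ell=0$ vanish. There are thus at most $2N$ nonzero blocks, and at most two if $\ell=L$.

Within a block the mode $a'_{J_\ell}$ is fixed, so each row is an affine function of $x(a')$. Each block has rank at most $N+1$. For $\ell=1$ only the coordinate $x_{J_\ell}$ occurs, so the rank is at most 2.

A non-dummy node occupies at most one slot of each parent list. For $\ell<L$ and $j\ne0$, it follows that $\mathbb P(J_\ell=j\mid M)\le1/d$. Since $F$ does not depend on the slots of $\xi'$, we get $\|\mathcal P\mathbf F\|_F^2\le r_\ell^2/d$ for $\ell<L$. For $\ell=L$ we use $\|\mathcal P\mathbf F\|_F\le r_L$.

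By Lemma 3 with $\mathbf G=\mathbf F$, the conditional regret is
$$\lesssim d^{L-3/2}\sqrt N\,r_1+\sum_{\ell=2}^{L-1}d^{L-\ell-1/2}N\,r_\ell+\sqrt N\,r_L .$$
Lemma 2 now gives Bayesian regret
$$\lesssim\big(d^{L-1}\sqrt N+d^{L-2}N\big)\sqrt{\Lambda T}. \tag{10}$$

**Remark 1 (Known graph).** If the graph is known, restrict $\mathcal C$ to that graph. Then $J_\ell$ is independent of $M$. The two blocks of node $j$ have total rank at most $2(d+2)$, or 4 if $\ell=1$. Their total squared Frobenius norm is at most
$$\mathbb P(J_\ell=j)\,\mathbb E_t\big[\mathbf 1\{J_\ell=j\}V_\ell(A,x(A))^2\big].$$
Summing their nuclear norms over $j$ by Cauchy–Schwarz gives at most $\sqrt{2(d+2)}\,r_\ell$, or $2r_1$ if $\ell=1$. So (10) improves to $d^{L-1/2}\sqrt{\Lambda T}$, the rate in [4, Corollary 1].

### C.5 Bounding the regret of Rule II

A node of depth at least $k$ can reach $N$ only by paths of length at most $L-k$. Therefore $|\mathcal K(M)|\le2d^{L-1}$, and at most $2d^{L-2}$ nodes of $\mathcal K(M)$ have depth at least 2. Let $K(\bar M)$ be the number of nodes of $S$ that have depth at least 2 in $\bar M$. The definition of $S$ gives
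$$|S|\le4d^{L-1},\qquad\mathbb E_tK(\bar M)\le2d^{L-2}+|S|/d\le6d^{L-2}. \tag{11}$$

Write actions as $(b,\omega)$, with $b\in\{\pm1\}^S$ and $\omega\in\{\pm1\}^{[N]\setminus S}$. Let $b^*=b^*(\xi)$ be the restriction of $a^*$ to $S$. For an independent uniform $\omega$, the pair $(b^*,\omega)$ has the law of $A$.

**Step 1: a sparse reference.** The posterior mean can have many monomials, so we approximate it by sparse polynomials. For each pair $(j,\ell)$, independently draw a mechanism $\hat v_{j,\ell}$ from the posterior law of $V_\ell$ given $J_\ell=j$. If this event has probability zero, use zero constants and zero weights. This is an analogue of replacing a policy by a memoryless one with the same marginals [14]. The draws are used only in the analysis.

Using the parameters of $\hat v_{j,\ell}$, define recursively
$$y_j^\ell(a)=\hat c^{\,a_j}+\sum_s\hat\theta_s^{\,a_j}\,y^{\ell-1}_{\hat k_s}(a),$$
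where the sum is empty for $\ell=1$. As in Lemma 1, $y_j^\ell$ has degree at most $\ell$ and at most $P_\ell$ monomials, counting the constant monomial.

Let $e_\ell^2=\mathbb E_t(y^\ell_{J_\ell}(A)-x_{J_\ell}(A))^2$ and $e_0=0$. At every action $a$,
$$y_j^\ell-x_j=\sum_s\hat\theta_s^{\,a_j}\big(y^{\ell-1}_{\hat k_s}-x_{\hat k_s}\big)-\hat v_{j,\ell}(a,x(a)).$$
The mechanism $\hat v_{J_\ell,\ell}$ has the law of $V_\ell$ and is independent of $(y^{\ell-1},A)$. Its parent in a uniform slot has the law of $J_{\ell-1}$. By Minkowski's inequality and Cauchy–Schwarz over the slots, $e_\ell\le de_{\ell-1}+r_\ell$. Lemma 2 then gives
$$\mathbb E\sum_te_\ell\lesssim d^{\ell-1/2}\sqrt{\Lambda T}. \tag{12}$$

Let $\bar\mu^S(b)=\mathbb E_\omega\,\bar\mu_N(b,\omega)$. Since $\mathbb E_t\mu_N(A)=\mathbb E_t\bar\mu^S(b^*)$, the conditional regret equals
$$\mathbb E_t\big[y_N^L(a^*)-\bar\mu^S(b^*)\big]+\mathbb E_t\big[\mu_N(a^*)-y_N^L(a^*)\big]. \tag{13}$$

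**Step 2: the cost of randomizing outside $S$.** Fix $b$, and let $Z$ be the coefficient of a nonconstant monomial of $\bar\mu_N(b,\cdot)$. This monomial contains a node outside $S$. By Lemma 1 and the definition of $S$, we have $Z=0$ with posterior probability at least $1/d$. Hence $(\mathbb E_tZ)^2\le(1-1/d)\mathbb E_tZ^2$, that is, $\mathbb E_tZ^2\le d\,\mathrm{Var}_t(Z)$. Summing over monomials and averaging over $b$, Parseval's identity gives
$$\mathbb E_t\big(\bar\mu_N(A)-\bar\mu^S(A_S)\big)^2\le d\,u_L^2 .$$

Apply the first inequality of (2) to the polynomial $y_N^L(b^*,\cdot)-\bar\mu^S(b^*)$. By Jensen's and Minkowski's inequalities, the first term of (13) is at most $\sqrt{P_L}\,(e_L+u_L+\sqrt d\,u_L)$. By Lemma 2 and (12), its expected sum over $t$ is
$$\lesssim2^{L/2}d^{(3L-1)/2}\Lambda\sqrt T\le2^{L/2}d^{2L-3/2}\Lambda\sqrt T, \tag{14}$$
where the last step uses $L\ge2$.

**Step 3: reducing to local errors.** With the node $j$ and the parameters taken from the true mechanism $V_\ell$, set
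$$f_\ell(a)=y_j^\ell(a)-c^{a_j}-\sum_s\theta_s^{a_j}y^{\ell-1}_{k_s}(a).$$
Then $y_j^\ell-\mu_j=f_\ell+\sum_s\theta_s^{a_j}(y_{k_s}^{\ell-1}-\mu_{k_s})$. The polynomial $f_\ell$ has degree at most $\ell$ and at most $2P_\ell$ monomials. Iterating this identity and applying (2) in the variable $\omega$, we obtain
$$\mathbb E_t\big|\mu_N(a^*)-y_N^L(a^*)\big|\le\sum_{\ell=1}^Ld^{L-\ell}\sqrt{2P_\ell}\exp(\ell)\;\mathbb E_t|f_\ell(b^*,\omega)|. \tag{15}$$

**Step 4: decoupling.** Fix $\ell$, $\omega$ and the reference $y$. For a row $\xi$, let $V_\ell$ be its mechanism, let $j=J_\ell$, and let $\beta$ be coordinate $j$ of $(b^*(\xi),\omega)$. For a column $\xi'$, let $a'=(b^*(\xi'),\omega)$. Define
$$F(\xi,\xi')=y_j^\ell(a')-c^\beta-\sum_s\theta_s^\beta y_{k_s}^{\ell-1}(a'),$$
$$G(\xi,\xi')=V_\ell^\beta(x(a')),\qquad\bar G(\xi,\xi')=V_\ell^\beta(\bar\mu(a')).$$
The mode $\beta$ is set by the row in all three functions. We have $F(\xi,\xi)=f_\ell(b^*,\omega)$ and $\mathbf G=\mathbb E_{\bar M}\bar{\mathbf G}$.

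Let $\mathcal U$ be the span of the following functions of $b$: the constant $1$, the coordinates $b_k$, and $y_k^i(b,\omega)$, for $k\in S$ and $i\in[L]$. Its dimension is at most $D=(L+1)|S|+1$.

A node outside $S$ has a fixed mode, so it is a fixed affine combination of its parents. By induction on the level, every $y_k^i(\cdot,\omega)$ belongs to $\mathcal U$. Similarly, by induction along the graph of $\bar M$, every $\bar\mu_k(\cdot,\omega)$ belongs to
$$\mathcal U+\mathrm{span}\{\bar\mu_i(\cdot,\omega):i\in S\text{ has depth at least 2 in }\bar M\}.$$
Here we used that the mean of a node $i\in S$ of depth at most 1 is affine in $b_i$.

Let $\Pi$ be the orthogonal projector onto the vectors $(\sqrt{\rho(\xi')}\,g(b^*(\xi')))_{\xi'}$ with $g\in\mathcal U$. Then $\mathbf F=\mathbf F\Pi$, and $\bar{\mathbf G}(\mathbf I-\Pi)$ has rank at most $K(\bar M)\le D$. Consequently,
$$\mathbf F-\mathbf G=(\mathbf F-\mathbf G)\Pi-\mathbb E_{\bar M}\big[(\bar{\mathbf G}-\mathbf F)(\mathbf I-\Pi)\big].$$
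The nuclear norm of a matrix is at most its Frobenius norm times the square root of its rank. Together with the triangle inequality and (11), this gives
$$\|\mathbf F-\mathbf G\|_*\le2\sqrt D\,\|\mathbf F-\mathbf G\|_F+\sqrt{6d^{L-2}}\,\big(\mathbb E_{\bar M}\|\bar{\mathbf G}-\mathbf G\|_F^2\big)^{1/2}. \tag{16}$$

Partition the values of $\xi$ with $j\in S$ by $(j,\beta)$, and put all other values in one class. There are at most $2|S|+1\le D$ classes, so $\mathcal P\mathbf F$ has rank at most $D^2$. Within each diagonal block, $a'_j=\beta$. For $j\notin S$, this holds because rows and columns share $\omega$.

Now average over $\omega$, $y$ and $\bar M$. The action $a'$ has the law of $A$ and is independent of $\xi$. Using Cauchy–Schwarz over the slots as in Step 1,
$$\mathbb E_t\|\mathcal P\mathbf G\|_F^2\le r_\ell^2,\qquad\mathbb E_t\|\mathbf F-\mathbf G\|_F^2\le(e_\ell+de_{\ell-1})^2,\qquad\mathbb E_t\|\bar{\mathbf G}-\mathbf G\|_F^2\le(u_\ell+du_{\ell-1})^2 .$$
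Lemma 3 and (16) yield
$$\mathbb E_t|f_\ell(b^*,\omega)|\le Dr_\ell+2\sqrt D\,(e_\ell+de_{\ell-1})+\sqrt{6d^{L-2}}\,(u_\ell+du_{\ell-1}).$$

**Step 5: summation.** By (11), $D\lesssim Ld^{L-1}$. Lemma 2 and (12) give
$$\mathbb E\sum_t\mathbb E_t|f_\ell(b^*,\omega)|\lesssim L\Lambda\sqrt T\,\big(d^{L-1/2}+d^{L/2+\ell-1}+d^{L+\ell/2-1}\big)\lesssim L\Lambda\sqrt T\,d^{L+\ell/2-1}.$$
The multiplier of this quantity in (15) is $\sqrt2\,(\sqrt2\,\mathrm e)^\ell d^{L-\ell/2-1/2}$. The product of the two powers of $d$ is $d^{2L-3/2}$ for every $\ell$. Adding (14), the Bayesian regret of Rule II is
$$\lesssim L^2(\sqrt2\,\mathrm e)^Ld^{2L-3/2}\sqrt T\log(NT)\lesssim4^Ld^{2L-3/2}\sqrt T\log(NT), \tag{17}$$
since $\sqrt2\,\mathrm e<4$.

Both (10) and (17) hold for every finitely supported prior on $\mathcal C^\circ$. With Section C.1, this proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3 (Lower Bound)

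We first construct many signals that cannot be explored simultaneously at low cost. We then hide one of them in the reward, using copies of the hierarchical graph of [2, 4].

Let $q$ be the largest power of two not exceeding $d/4$. Then $q>d/8$ and $q\ge32$. Set
$$H=\min\big\{(q-1)q^{2L-4},\ \lfloor N/(2Ld)\rfloor\big\}\ge24 .$$
A *switch* is a node whose weights change sign under intervention. Its value is $a_j$ times a linear combination of its parents. All other nodes below have the same weights in both modes. Noise terms are zero unless stated otherwise.

### D.1 Constructing the signals

**Lemma 4.** There is a deterministic SEM satisfying Assumptions 1–3, with fewer than $HLd$ nodes and depth at most $L-1$, and there are functions $\phi_1,\dots,\phi_H,Q$ of the action, with the following properties.

1. Each $\phi_k$ is a combination of $q$ nodes with coefficients $\pm1/q$, and $Q$ is a sum of at most $2q$ other nodes.
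2. We have $|\phi_k|\le1$, and $Q$ takes values in $\{0,1/d,2/d,\dots\}$.
3. If $Q(a)=0$, then $\sum_k\phi_k(a)^2\le1$.
4. For each $k$, some action has $\phi_k=1$ and $Q=0$.

*Proof.* Start with a root of constant value 1. Let $(\chi_{ig})$ be a $q\times q$ Hadamard matrix whose first row is all ones.

*Signals.* Create $n=q^{L-2}$ clusters. Cluster $c$ contains $q$ switches attached to the constant root, with values $a_{c,g}$ for $g\in[q]$. Its level-1 signals are
$$\frac1q\sum_g\chi_{ig}a_{c,g},\qquad2\le i\le q .$$
Their squares sum to at most 1, and any one of them can be made equal to 1. They all vanish when the cluster is *idle*, meaning that $a_{c,g}=1$ for every $g$.

For each signal $\psi$ at a level $\ell\le L-2$, create $q$ switches with values $a_{\psi,g}\psi$. The children of $\psi$ are the signals
$$\frac1q\sum_g\chi_{ig}a_{\psi,g}\psi,\qquad1\le i\le q .$$
Their squares sum to $\psi^2$, and any one of them can be made equal to $\psi$.

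A level-$\ell$ signal combines $q$ nodes of depth $\ell$. There are $(q-1)q^{2L-4}$ signals at level $L-1$. Keep $H$ of them as $\phi_1,\dots,\phi_H$, and delete the clusters and switches they do not need. At most $H(L-1)q$ switches remain.

*Penalty.* If $L=2$, there is one cluster, and we take $Q=0$. Otherwise, put $p=\log_2n\le d/2$ and label the clusters by vectors $c\in\{\pm1\}^p$. Attach $p$ further switches to the constant root, with values $z\in\{\pm1\}^p$. For each retained cluster, define the nonnegative integers
$$O_c=\tfrac12\sum_g(1-a_{c,g}),\qquad D_c=\tfrac12\sum_i(1-c_iz_i).$$
Add a node with value $(O_c+D_c)/(2d)$ and a switch with value $a_c(O_c-D_c)/(2d)$. Both have depth 2, at most $q+p+1\le d$ parents, and weights in $[-1,1]$. Their sum is $O_c/d$ if $a_c=1$, and $D_c/d$ if $a_c=-1$.

Let $Q$ be the total of these sums. It has at most $2q^{L-2}$ node terms. Adding them in groups of at most $q$, through $L-3$ new layers, expresses $Q$ as a sum of at most $2q$ nodes of depth at most $L-1$.

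If $Q=0$, every cluster with $c\ne z$ is idle, which proves property 3. For property 4, let $c$ be the cluster of $\phi_k$. Set $z=c$ and $a_c=-1$. Make every other cluster $c'$ idle and set $a_{c'}=1$. Then set the switches of cluster $c$ so that $\phi_k=1$.

The total number of nodes is at most $HL(q+1)+d/2+1<HLd$. ∎

### D.2 Constructing the instances

Put
$$\delta=\frac1{20}\sqrt{\frac H{dT}},\qquad\gamma=qd^{L-1}\delta .$$
Since $H\le d^{2L-3}$ and $T\ge d^{8L}$, we have $\gamma\le1/(dH)$.

Add the reward node and nodes $X_{k,i,s}$ for $k\in[H]$, $0\le i\le L-1$ and $s\in[d]$. The total is at most $2HLd\le N$, and any remaining nodes are isolated.

In instance $k$, the nodes $X_{k,0,s}=\epsilon_s$ are independent roots with density $\varphi(w)=\cos^2(\pi w/2)$ on $[-1,1]$. The remaining equations are
$$\begin{aligned}X_{k,i,s}&=\sum_{s'=1}^dX_{k,i-1,s'}&&(i\ge1),\\X_{k',i,s}&=X_{k,i,s}+d^i\delta\,(\phi_k-\phi_{k'})&&(k'\ne k,\ i\ge0),\\X_N&=\sum_{s=1}^qX_{k,L-1,s}+\gamma\phi_k-Q .\end{aligned}$$
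The in-degrees in these three equations are at most $d$, $2q+1$ and $4q$. All depths are at most $L$, and all weights lie in $[-1,1]$. The noise means are the same in all $H$ instances. The expected reward in instance $k$ is $\gamma\phi_k(a)-Q(a)$, and its maximum is $\gamma$.

Define $Z_s=\epsilon_s+\delta\phi_k(a)$. For **every** $k'\in[H]$ and every $i\ge1$,
$$X_{k',0,s}=Z_s-\delta\phi_{k'},\qquad X_{k',i,s}=d^{i-1}\sum_{s'}Z_{s'}-d^i\delta\phi_{k'},\qquad X_N=qd^{L-2}\sum_{s'}Z_{s'}-Q .$$
The observation is therefore a function of $(a,Z)$ that does not depend on $k$. We may assume that the learner observes $Z$ itself.

Fix a policy. Let $\mathbb P_k$ be the law of the interaction in instance $k$. Let $\mathbb P_0$ be its law when the $Z_s$ have the unshifted density $\varphi$.

### D.3 Bounding the regret

We use the averaging argument of [15], together with a stopping rule. Call round $t$ *costly* if $Q(a(t))>0$. Let $T'$ be the round in which the number of costly rounds reaches $\lceil T/H\rceil$, or $T$ if this never happens. By Lemma 4,
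$$\sum_{k=1}^H\sum_{t\le T'}\phi_k(a(t))^2\le T+H\lceil T/H\rceil\le3T .$$
By averaging over $k$ and Markov's inequality, there is a $k$ for which the event
$$\mathcal E=\Big\{\sum_{t\le T'}\phi_k(a(t))^2\le6T/H\Big\}$$
satisfies $\mathbb P_0(\mathcal E)\ge1/2$.

Define a hybrid law $\tilde{\mathbb P}$ as follows. In round $t$, it uses the observation law of instance $k$ if $t\le T'$ and $\sum_{t'\le t}\phi_k(a(t'))^2\le6T/H$. Otherwise it uses the unshifted law. The event $\mathcal E$ is determined by round $T'$, and on $\mathcal E$ the hybrid uses instance $k$ through that round. Hence $\tilde{\mathbb P}(\mathcal E)=\mathbb P_k(\mathcal E)$.

The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. For $|h|\le1/2$, it follows that
$$\int\sqrt{\varphi(w)\varphi(w-h)}\,dw\ge1-\frac{\pi^2h^2}8\ge\exp(-2h^2).$$
So the conditional Hellinger affinity between $\mathbb P_0$ and $\tilde{\mathbb P}$ in round $t$ is at least $\exp(-\lambda_t)$. Here $\lambda_t=2d\delta^2\phi_k(a(t))^2$ in shifted rounds, and $\lambda_t=0$ otherwise.

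On every trajectory, $\sum_t\lambda_t\le12d\delta^2T/H=0.03$. Integrating out the rounds from last to first gives
$$\int\exp\Big(\sum_t\lambda_t\Big)\sqrt{d\mathbb P_0\,d\tilde{\mathbb P}}\ge1 .$$
The affinity of the two laws is thus at least $\exp(-0.03)$. Their total variation distance is at most $\sqrt{1-\exp(-0.06)}<1/4$, so $\mathbb P_k(\mathcal E)\ge1/4$.

On $\mathcal E$, one of two cases occurs in instance $k$.

- At least $T/H$ rounds are costly. Then the regret is at least $T/(dH)\ge\gamma T$.
- Fewer than $T/H$ rounds are costly. Then $T'=T$, and $\sum_t\phi_k(a(t))\le T\sqrt{6/H}\le T/2$. The regret is at least $\gamma T/2$.

Therefore
$$\mathbb E_k[\mathcal R(T)]\ge\frac{\gamma T}8\ge\frac{d^{L-1}\sqrt{dHT}}{1280}.$$
Since $dH\ge\frac14\min\{N/L,\,(d/8)^{2L-2}\}$, Theorem 3 follows. ∎
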